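# Many right-hand sides at half the cost: a GSOR-type method for matrix functions and its optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** The preconditioned generalized successive overrelaxation (PGSOR) method obtains two real vectors from one real three-term recurrence. We determine how far a saving of this kind can go in computing $f(X)B$, where $X$ is real symmetric with spectrum in $[-1,1]$, $f$ is real and continuous, and $B$ has $s$ columns. Cost is the worst-case number of products with $X$, in exact arithmetic and unrestricted dimension. A recurrence that advances one combination of the columns per step is shown to be optimal among all adaptive randomized algorithms, within a factor $1+1/s$ and $s+1$ extra products. This holds up to a change of the tolerance by a polynomial in $s$ and logarithmic factors. In the same sense, treating the columns together never saves more than a factor of two. For the logarithm of a positive definite matrix, and its powers with nonzero exponent in $(-1,1)$, the full factor is attained: as the tolerance tends to zero, $s$ columns cost between $s/2$ and $(s+1)/2$ times as much as one. Block Krylov methods need $s$ times as much.

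**Keywords:** matrix functions; multiple right-hand sides; GSOR method; Chebyshev iteration; matrix-vector complexity

## 1. INTRODUCTION

Consider the computation of
$$
f(X)B,\qquad X=X^T\in\mathbb R^{n\times n},\quad \|X\|_2\le1,\quad B\in\mathbb R^{n\times s},\tag{1.1}
$$
where $f$ is real and continuous on $[-1,1]$ and $X$ is available only through products with vectors. This task occurs in Gaussian sampling and fractional diffusion, and a single complex right-hand side is the case $s=2$. When $X$ comes from a definite pencil, each product is a real positive definite solve.

Let $N_s(f,\varepsilon)$ be the least $N$ for which some algorithm makes at most $N$ products and returns $Y$ with
$$
\|Y-f(X)B\|_F\le\varepsilon\|B\|_F
$$
with probability at least $1/2$, for every $n$, $X$ and $B$. The algorithm may be adaptive and randomized, and all other computation is exact and free.

The Chebyshev and Lanczos methods handle the columns one at a time. The standard bounds for block Lanczos give the same count per column [6, §9.2.4]. Near-optimality results for Lanczos concern one vector [7], as do the query lower bounds for linear systems in [8, 10]. It is natural to expect $N_s\approx sN_1$.

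The GSOR method for complex symmetric systems suggests otherwise. To solve $(W+iT)(x+iy)=p+iq$, Hezari, Edalatpour and Salkuyeh [1] multiply the system by $\omega-i$ and apply the iteration of [2].

**The PGSOR method.** With $\tilde W=\omega W+T$, $\tilde S=\tilde W^{-1}(\omega T-W)$ and $\hat p+i\hat q=\tilde W^{-1}(\omega-i)(p+iq)$, compute
$$
\begin{cases}
x^{(k+1)}=(1-\alpha)x^{(k)}+\alpha\tilde Sy^{(k)}+\alpha\hat p,\\
y^{(k+1)}=(1-\alpha)y^{(k)}-\alpha\tilde Sx^{(k+1)}+\alpha\hat q.
\end{cases}\tag{1.2}
$$

Let $\xi$ be the spectral radius of $\tilde S$ and put $\rho=\xi/(1+\sqrt{1+\xi^2})$. The optimal parameter is $\alpha=1-\rho^2$. The sequence $y^{(0)},x^{(1)},-y^{(1)},-x^{(2)},\dots$, with its $j$th term divided by $\rho^j$, then obeys a single real Chebyshev recurrence in $\tilde S/\xi$, with a source that alternates between $\hat p$ and $\hat q$. One product therefore serves two right-hand sides. This is a form of the classical factor of two between SOR and Chebyshev iteration [3].

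Related savings are known when the problems differ from each other or are coupled. Osborn [4] merges systems with distinct shifts and unrelated sources into one Krylov sequence. Splitting methods for the Schrödinger equation save products by updating real and imaginary parts successively [5]. In (1.1), the same function acts on unrelated vectors.

We keep the two ingredients of PGSOR, rotation of the right-hand sides and successive updating, and let the rotation change at each step.

**The successive Chebyshev (SC) method.** Given $c_0\in\mathbb R$, unit vectors $u_1,\dots,u_N\in\mathbb R^s$ and vectors $y_1,\dots,y_N\in\mathbb R^s$, set $V=B$, $U=XB$ and $Y=c_0B$. For $k=1,\dots,N$ compute
$$
\begin{cases}
v=Vu_k,\qquad v^-=Uu_k,\qquad v^+=2Xv-v^-,\\
U\leftarrow U+(v-v^-)u_k^T,\qquad V\leftarrow V+(v^+-v)u_k^T,\qquad Y\leftarrow Y+2v^+y_k^T.
\end{cases}\tag{1.3}
$$

The method makes $N+s$ products and stores $O(s)$ vectors of length $n$. Each step needs $O(ns)$ further operations. We prove three results.

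1. For every real continuous $f$, an explicit quantity $\nu_s$, defined by the Hankel matrix of Chebyshev coefficients of $f$, determines the cost:
$$
N_s(f,\varepsilon/\sqrt s)\ge s\nu_s(\varepsilon),\qquad N_s(f,K_s\varepsilon)\le(s+1)(\nu_s(\varepsilon)+1).
$$
Here $K_s$ is $s$ times logarithmic factors, and the upper bound is achieved by (1.3) (Theorems 2.1 and 2.2).

2. For all $s$, $N_s(f,\varepsilon)\ge s\left(\tfrac12N_1(f,K_1\varepsilon)-1\right)$. Thus the factor of two cannot be exceeded (Corollary 2.1).

3. Let $A$ be symmetric with spectrum in $[1,\kappa]$, $\kappa\ge2$. For $(\log A)B$ and $A^\gamma B$ with $0<|\gamma|<1$,
$$
\left(\frac s2-o(1)\right)N_1\le N_s\le\left(\frac{s+1}2+o(1)\right)N_1\qquad(\varepsilon\to0).
$$
Theorem 3.1 and Corollary 3.1 give remainders that are uniform in $s$ and $\kappa$.

To our knowledge, no earlier method improves on the Chebyshev rate per column for these functions.

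The proofs use several established ideas: Potapov's elementary factors [11], displacement structure [12], and the $\bar\partial$ method from Wolff's proof of the corona theorem [13, Ch. VIII]. The passage from $s$ to $s+1$ is modelled on the Briançon–Skoda theorem [14]. The reduction of randomized algorithms to Krylov-type ones follows the idea of [9, 10], and we prove the version we need.

We write $\mathbb D$ for the unit disc, $\zeta$ for a point of its boundary, and $dA$ for area measure. The Hardy space $H^2$ is identified with $\ell^2$ through Taylor coefficients, and $P_-$ retains negative powers of $\zeta$. The norm $\|f\|$ is the maximum norm on $[-1,1]$, and $T_j$ is the $j$th Chebyshev polynomial. The letters $C$ and $c$ denote positive constants that may change from line to line.

Section 2 treats general $f$. Section 3 treats fractional powers and the logarithm. Examples follow in Section 4 and concluding remarks in Section 5.

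## 2. THE SC METHOD AND ITS OPTIMALITY

Constants in this section are absolute. Let $F(\zeta)=f((\zeta+\zeta^{-1})/2)$ have Fourier coefficients $c_{|j|}$, and put $\Gamma=(c_{j+k+1})_{j,k\ge0}$. For $\phi\in H^2$, the entry $(\Gamma\phi)_j$ is the coefficient of $\zeta^{-j-1}$ in $F\phi$. Consequently
$$
\|\Gamma\|\le\|f\|,\qquad \|\Gamma(h\phi)\|\le\|h\|_\infty\|\Gamma\phi\|\quad(h\in H^\infty).\tag{2.1}
$$
With $R=(I+\varepsilon^{-2}\Gamma^2)^{-1}$ and $k_z=(1,z,z^2,\dots)^T$, define
$$
\delta_\varepsilon(z)^2=(1-|z|^2)\,k_z^*Rk_z
=\max_{\phi\ne0}\frac{(1-|z|^2)|\phi(z)|^2}{\|\phi\|^2+\varepsilon^{-2}\|\Gamma\phi\|^2},\qquad z\in\mathbb D.\tag{2.2}
$$
The cost will be governed by
$$
\nu_s(\varepsilon)=\min\left\{\nu\ge0:\ |z|^\nu\le(1+1/s)\,\delta_\varepsilon(z)\ \text{ for }0<|z|<1\right\}.\tag{2.3}
$$

**Remark 2.1**
Three facts follow from (2.1) and (2.2). First,
$$(1+\|f\|^2/\varepsilon^2)^{-1/2}\le\delta_\varepsilon\le1.$$
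Second, if $\|f-p\|\le\varepsilon/s$, the functions $\delta_\varepsilon$ of $f$ and $p$ differ by a factor of at most $1+1/s$. Third, if $p$ is a polynomial of degree at most $d$, testing with $\phi(t)=t^d/(1-\bar zt)$ shows that its function $\delta_\varepsilon$ is at least $|z|^d$. In particular $\nu_s(\varepsilon)\le d$ whenever such a polynomial $p$ exists.

An *elementary factor* is a matrix $E(z)=I+(z-1)uu^T$, where $u\in\mathbb R^s$ is a unit vector. It is unitary for $|z|=1$ and has determinant $z$. Let $E_k$ be the factor belonging to $u_k$, and put $\Theta_k=E_1\cdots E_k$, $\Theta_0=I$.

**Lemma 2.1**
Define real $s\times s$ matrices $C_j$ by
$$
\sum_{j=1}^NC_j^Tz^j=\sum_{k=1}^Nz\,\Theta_{k-1}(z)u_ky_k^T,\tag{2.4}
$$
and let $P(x)=c_0I+2\sum_jC_jT_j(x)$. Then the output of (1.3) satisfies
$$
\|Y-f(X)B\|_F\le\max_{|x|\le1}\|P(x)-f(x)I\|_2\,\|B\|_F.
$$

*Proof*
Define a linear map on Laurent polynomials with coefficients in $\mathbb R^s$ by $\Phi(z^ja)=T_{|j|}(X)Ba$, and apply it to matrices column by column. It satisfies $\Phi(z\phi)=2X\Phi(\phi)-\Phi(z^{-1}\phi)$.

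By induction, after step $k$ we have $V=\Phi(\Theta_k)$, $U=\Phi(z^{-1}\Theta_k)$ and $v^+=\Phi(z\Theta_{k-1}u_k)$. Hence $Y=c_0B+2\sum_jT_j(X)BC_j^T$. In an orthonormal eigenbasis of $X$, the row of $Y$ belonging to an eigenvalue $x$ is the corresponding row of $B$ times $P(x)^T$. $\quad\Box$

The next lemma expresses $\delta_\varepsilon$ through two analytic functions.

**Lemma 2.2**
Let $f$ be analytic near $[-1,1]$. There is a pair $\theta=(\theta_1,\theta_2)$, analytic near $\overline{\mathbb D}$ and with real coefficients, such that $\theta_2(0)=0$, $|\theta|=\delta_\varepsilon$ in $\mathbb D$, $|\theta|=1$ on the circle, and
$$
P_-(F\theta_1)=\varepsilon P_-\overline{\theta_2},\qquad P_-(F\theta_2)=-\varepsilon P_-\overline{\theta_1}.\tag{2.5}
$$
If $f$ is a polynomial of degree at most $d$, so are $\theta_1$ and $\theta_2$.

*Proof*
Let $G=\Gamma/\varepsilon$, let $S$ be the forward shift, and put $r=e_0^TRe_0$. Define
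$$
\theta_1=Re_0/\sqrt r,\qquad\theta_2=SGRe_0/\sqrt r.
$$
Since $Re_0=e_0-G^2Re_0$, the coefficients decay geometrically. The assertion about degrees follows in the same way.

The identity $GS=S^*G$ gives $G\theta_1=S^*\theta_2$ and $G\theta_2=-S^*\theta_1$, which is (2.5). It also gives
$$S^*R^{-1}S=R^{-1}-(Ge_0)(Ge_0)^T.$$
Block inversion and the Sherman–Morrison formula, with $1-e_0^TGRGe_0=r$, now yield
$$
R=\theta_1\theta_1^T+S(S^*R^{-1}S)^{-1}S^*=\theta_1\theta_1^T+\theta_2\theta_2^T+SRS^*.
$$
As $S^*k_z=zk_z$, this proves $|\theta|=\delta_\varepsilon$. Finally, $1-\delta_\varepsilon(z)^2\le(1-|z|^2)\|Gk_z\|^2$, which tends to zero as $|z|\to1$. $\quad\Box$

**Lemma 2.3**
Let $\theta$ be a pair of polynomials of degree at most $d$, $d\ge1$. Suppose that $|\theta|=1$ on the circle and $|\theta(z)|\ge\max\{|z|^d,e^{-L_0}\}$ in $\mathbb D$, where $L_0\ge\log2$. Then $\sigma=|\theta_1\theta_2'-\theta_1'\theta_2|/|\theta|^2$ satisfies
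$$
\int_{\mathbb D}\frac{\sigma(z)}{|\zeta-z|}\,dA(z)\le C\sqrt{L_0}\,\log^{3/2}(2d)\qquad(|\zeta|=1).
$$

*Proof*
Since $\Delta\log|\theta|=2\sigma^2$, Green's formula gives
$$
\frac1\pi\int_{\mathbb D}\sigma(z)^2\log\left|\frac{1-\bar z_0z}{z-z_0}\right|dA(z)=\log\frac1{|\theta(z_0)|}\le L_0.
$$
For $0<r\le2$, let $\Omega_r=\{z\in\mathbb D:|z-\zeta|\le r\}$ and take $z_0=(1-r/2)\zeta$. On $\Omega_r$ the logarithm is at least
$$
\frac{(1-|z|^2)(1-|z_0|^2)}{2|1-\bar z_0z|^2}\ge\frac{1-|z|}{9r}.
$$
Therefore $\int_{\Omega_r}\sigma^2(1-|z|)\,dA\le9\pi rL_0$.

Each circle centred at $0$ meets $\Omega_r$ in an arc of length at most $2\pi r$. By the Cauchy–Schwarz inequality, the integral of $\sigma$ over the part of $\Omega_r$ with $1-|z|\ge1/(2d)$ is at most $Cr\sqrt{L_0\log(2d)}$. Where $1-|z|<1/(2d)$, we have $|\theta|\ge1/2$, and $|\theta'|\le d$ by Bernstein's inequality. There $\sigma\le2d$, so this part contributes at most $2\pi r$. Hence
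$$
\int_{\Omega_r}\sigma\,dA\le Cr\sqrt{L_0\log(2d)}.
$$
Sum over the $O(\log(2d))$ dyadic shells between the radii $1/(2d)$ and $2$. On $\Omega_{1/(2d)}$ use $\sigma\le2d$ directly. $\quad\Box$

We can now construct the parameters of the method.

**Theorem 2.1**
Let $f$ be real and continuous, $\varepsilon>0$ and $s\ge1$. Choose $d\ge1$ so that some real polynomial $p$ of degree at most $d$ satisfies $\|f-p\|\le\varepsilon/s$. Put
$$
K_s=Cs\sqrt{\log(2+\|f\|/\varepsilon)}\;\log^{5/2}(2sd),\qquad N=\lceil(s+1)\nu_s(\varepsilon)\rceil.
$$
There are parameters, depending only on $f$, $\varepsilon$ and $s$, for which $N$ steps of (1.3) give $\|Y-f(X)B\|_F\le K_s\varepsilon\|B\|_F$ for all $X$ and $B$. In particular,
$$
N_s(f,K_s\varepsilon)\le(s+1)(\nu_s(\varepsilon)+1).
$$

*Proof*
In this proof $F$, $c_j$, $\theta$ and $\delta=|\theta|$ belong to $p$. By Remark 2.1, $N\le2sd$ and
$$
|z|^N\le(1+1/s)^{2s+2}\delta(z)^{s+1}\le16\,\delta(z)^{s+1}.\tag{2.6}
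$$
The same remark shows that Lemma 2.3 applies with $L_0=\log(2+\|f\|/\varepsilon)$.

*Step 1: an $s\times(s+1)$ matrix built from $\theta$.* Give the homogeneous polynomials of degree $j$ in two variables $\tau_1,\tau_2$ the orthonormal basis $\tau_1^k\tau_2^{j-k}/\sqrt{k!(j-k)!}$. This inner product is invariant under unitary changes of variables. Let $D_1,D_2$ be the real $s\times(s+1)$ matrices of the two partial derivatives, acting from degree $s$ to degree $s-1$.

For $a\in\mathbb C^2$, unitary invariance shows that $a_1D_1+a_2D_2$ has singular values $|a|\sqrt k$, $k=1,\dots,s$. Define
$$
\Psi=\theta_1D_1+\theta_2D_2,\qquad M=\frac{(\theta_2\tau_1-\theta_1\tau_2)^s}{\sqrt{s!}},
$$
and regard $M$ as a column vector. Then $M$ spans $\ker\Psi$ and $|M|=\delta^s$. The right inverse $\Psi^+=\Psi^*(\Psi\Psi^*)^{-1}$ has norm $1/\delta$. The component of $M'$ orthogonal to $M$ has norm $\sqrt s\,\delta^s\sigma$, as one sees by rotating $\theta$ to $(\delta,0)$ at the point in question.

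Apply $\bar\partial=\partial/\partial\bar z$ to the identities $\Psi\Psi^+=I$ and $M^*\Psi^+=0$. This gives
$$
\bar\partial\Psi^+=Mw,\qquad w=-\delta^{-2s}(M')^*\Psi^+,\qquad |w|\le\sqrt s\,\sigma\,\delta^{-s-1}.\tag{2.7}
$$
The row vector $w$ is smooth on $\overline{\mathbb D}$ and satisfies $w(\bar z)=\overline{w(z)}$.

*Step 2: the directions $u_k$.* Define
$$
a(z)=\frac1\pi\int_{\mathbb D}\frac{w(t)}{z-t}\,dA(t),\qquad h(z)=\frac1\pi\int_{\mathbb D}\frac{t^Nw(t)}{z-t}\,dA(t).
$$
These functions are continuous on $\overline{\mathbb D}$, and $\bar\partial a=w$ in $\mathbb D$. Moreover $z^Na=g+h$, where
$$
g(z)=\sum_{k=0}^{N-1}z^{N-1-k}\,\frac1\pi\int_{\mathbb D}t^kw(t)\,dA(t)
$$
is a polynomial row vector with real coefficients. By (2.6), (2.7) and Lemma 2.3,
$$
|h(\zeta)|\le C\sqrt{sL_0}\,\log^{3/2}(2d).\tag{2.8}
$$

Choose the $u_k$ recursively. Suppose that $g\Theta_{k-1}=z^{k-1}g_k$ with $g_k$ a polynomial. Take $u_k$ parallel to $g_k(0)^T$, or arbitrary if this vector is zero. Then $g_k(0)E_k(0)=0$, so $z^k$ divides $g\Theta_k$. Thus, with $\Theta=\Theta_N$, the row $z^{-N}g\Theta$ is a polynomial.

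*Step 3: approximation on the circle.* By (2.7), the matrix
$$
\chi=(\Psi^+-Ma)\Theta+Mz^{-N}g\Theta=(\Psi^+-z^{-N}Mh)\Theta
$$
is analytic in $\mathbb D$ and continuous on $\overline{\mathbb D}$. It has real coefficients and satisfies $\Psi\chi=\Theta$. On the circle put
$$
Z=\varepsilon\left(\overline{\theta_2}D_1-\overline{\theta_1}D_2\right)\chi\,\Theta^{-1}.
$$
There $\delta=1$ and $\Theta$ is unitary, so (2.8) gives
$$
\|Z(\zeta)\|_2\le\varepsilon\sqrt s\,(1+|h(\zeta)|)\le Cs\varepsilon\sqrt{L_0}\,\log^{3/2}(2d).\tag{2.9}
$$
Furthermore,
$$
Q:=F\Theta-Z\Theta=\left[(F\theta_1-\varepsilon\overline{\theta_2})D_1+(F\theta_2+\varepsilon\overline{\theta_1})D_2\right]\chi
$$
has no negative powers, by (2.5). Hence $FI=Z+Q\Theta^{-1}$, with $Q$ analytic and with real coefficients.

*Step 4: the vectors $y_k$.* Set $Q_N=Q$. For $k=N,\dots,1$ define
$$
y_k=Q_k(0)u_k,\qquad Q_{k-1}=Q_kE_k^{-1}-z^{-1}y_ku_k^T.
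$$
Each $Q_{k-1}$ is analytic, and therefore
$$
P_-(Q\Theta^{-1})=\sum_{k=1}^N\zeta^{-1}y_ku_k^T\Theta_{k-1}(\zeta)^{-1}=\sum_{j=1}^NC_j\zeta^{-j}.
$$
These $C_j$ are the matrices in (2.4), because $\Theta_k(\zeta)^{-1}=\Theta_k(1/\zeta)^T$.

The coefficient of $\zeta^{-j}$ in $Z$ is thus $c_jI-C_j$, and it vanishes for $j>2sd$. For $x=(\zeta+\zeta^{-1})/2$ it follows that
$$
p(x)I-P(x)=(P_-Z)(\zeta)+(P_-Z)(\bar\zeta).
$$
The function $P_-Z$ is the convolution of $Z$ with $\sum_{j=1}^{2sd}\zeta^{-j}$, whose normalized $L^1$ norm is at most $1+\log(2sd)$. Now (2.9), the bound $\|f-p\|\le\varepsilon/s$ and Lemma 2.1 complete the proof. $\quad\Box$

**Remark 2.2**
The saving does not rely on exponentially large coefficients. The functions $z\Theta_{k-1}u_k$ are orthonormal in $H^2$, so (2.4) gives
$$\sum_k|y_k|^2=\sum_j\|C_j\|_F^2\le s(\|f\|+K_s\varepsilon)^2.$$
Perturbations also grow at most polynomially. Suppose that $U,V$ are changed by $\Delta U,\Delta V$ after step $k$, and write $E_{k+1}\cdots E_l=\sum_jH_jz^j$, so that $\|H_j\|_2\le1$. The induction in Lemma 2.1 shows that $V$ after step $l$ changes by
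$$\sum_j\left(\mathsf U_j(X)\Delta V-\mathsf U_{j-1}(X)\Delta U\right)H_j,$$
where $\mathsf U_j$ are the Chebyshev polynomials of the second kind. The norm of this change is at most $(N+1)^2(\|\Delta U\|_F+\|\Delta V\|_F)$.

We turn to the lower bound. The next lemma shows that an arbitrary algorithm also gains at most one elementary factor per product.

**Lemma 2.4**
Let $N=N_s(f,\varepsilon)$ and $\varepsilon'>\varepsilon$. Let $b\in H^2$ have real coefficients and norm one. There is a product $\Theta$ of $N$ elementary factors such that
$$
\sum_{i,j=1}^s\|\Gamma(b\Theta_{ij})\|^2\le s\varepsilon'^2.\tag{2.10}
$$

*Proof*
By (2.1) and the strict inequality $\varepsilon'>\varepsilon$, we may assume that $b$ is a polynomial. Let $\mathcal T$ be the space of real Laurent polynomials with exponents in $[-q,q]$, where $q>N+\deg b$. Let $J$ be the compression to $\mathcal T$ of multiplication by $x=(\zeta+\zeta^{-1})/2$. Polynomial approximation of $f$ shows that $f(J)b\to Fb$ in $L^2$ as $q\to\infty$.

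Take $m\ge s$ and a Haar-distributed orthogonal map $O$ on $\mathcal T\otimes\mathbb R^m$. Run the algorithm on
$$
X=O(J\otimes I_m)O^T,\qquad B=O[\,be_1,\dots,be_s\,].
$$
Condition on its internal randomness, and regard its output columns as $s$ further queries.

Before the $k$th query, let $\mathcal U$ be the span of the preimages under $O$ of all vectors seen so far. Conditionally on these vectors and their preimages, $O$ is a uniformly distributed isometry from $\mathcal U^\perp$ onto $(O\mathcal U)^\perp$. This holds by induction, since each query is determined by earlier observations and each answer specifies $O$ on one more vector.

Consequently, the component in $\mathcal U^\perp$ of the preimage of the next query is zero or has a uniformly distributed direction. Using auxiliary randomness, we can therefore define independent standard Gaussian vectors $G_1,\dots,G_{N+s}$ such that the $k$th preimage lies in $\mathcal U+\mathbb RG_k$.

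Let $\mathcal F\subset\mathbb R^m$ be spanned by the coefficients of all the $G_k$. The space $\mathcal Z=\mathcal T\otimes\mathcal F$ is invariant under $J\otimes I_m$. Put $\mathcal V_0=\operatorname{span}\{be_1,\dots,be_s\}$. By induction there are vectors $v_k\in\mathcal V_{k-1}$ such that, with
$$
\mathcal V_k=\mathcal V_{k-1}+\mathbb R\,xv_k\subset\mathcal T\otimes\mathbb R^s,
$$
all preimages seen after $k$ products lie in $\mathcal V_k+\mathcal Z$. The preimages of the outputs lie in $\mathcal V_N+\mathcal Z$. The choice of $q$ ensures that no truncation occurs in forming $xv_k$.

The subspace $\mathcal F$ has a rotation-invariant distribution and dimension at most $(2q+1)(N+s)$. As $m\to\infty$, the projections of $e_1,\dots,e_s$ onto $\mathcal F$ therefore tend to zero in probability. With probability tending to one, every $v\in\mathcal T\otimes\mathbb R^s$ has distance at least $(1-o(1))\|v\|$ from $\mathcal Z$. The algorithm succeeds with probability at least $1/2$. Taking $q$ and then $m$ large, we obtain a realization with
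$$
\sum_{j=1}^s\operatorname{dist}(Fbe_j,\mathcal V_N)^2\le s\varepsilon'^2.\tag{2.11}
$$

We claim that some product $\Theta$ of $k$ elementary factors maps $\mathcal V_k$ into $(H^2)^s$. This is clear for $k=0$. If $\Theta$ works for $\mathcal V_{k-1}$, choose the factor $E$ whose direction is parallel to $(\Theta v_k)(0)$, or any factor if this vector is zero. Then $E\Theta v_k$ vanishes at zero, so $xE\Theta v_k$ is analytic. Hence $E\Theta$ works for $\mathcal V_k$.

For $k=N$ and any $v\in\mathcal V_N$, unitarity on the circle gives $\|Fbe_j-v\|\ge\|P_-(Fb\,\Theta e_j)\|$. Thus (2.11) implies (2.10). $\quad\Box$

**Theorem 2.2**
Let $f$ be real and continuous, and let $N=N_s(f,\varepsilon)$. For every $\eta>0$ and $0<|z|<1$,
$$
|z|^{N/s}\le\left(1+2\varepsilon^2/\eta^2\right)^{1/2}\delta_\eta(z).\tag{2.12}
$$
In particular,
$$
N_s(f,\varepsilon/\sqrt s)\ge s\nu_s(\varepsilon),\qquad N_s(f,\varepsilon)\ge s\nu_1(\varepsilon).
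$$

*Proof*
Put $\psi(\zeta)=\sqrt{1-|z|^2}/(1-\bar z\zeta)$. Let $b$ be the outer function with $b(0)>0$ and
$$
|b(\zeta)|^2=\tfrac12\left(|\psi(\zeta)|^2+|\psi(\bar\zeta)|^2\right).
$$
It has real coefficients and norm one, and $\|\psi/b\|_\infty\le\sqrt2$. Take $\Theta$ from Lemma 2.4. By (2.1) and the unitarity of $\Theta$,
$$
\sum_{i,j}\|\Gamma(\psi\Theta_{ij})\|^2\le2s\varepsilon'^2,\qquad\sum_{i,j}\|\psi\Theta_{ij}\|^2=s.
$$
Apply (2.2), with tolerance $\eta$, to each function $\psi\Theta_{ij}$ and sum. This gives
$$
\|\Theta(z)\|_F^2\le s\left(1+2\varepsilon'^2/\eta^2\right)\delta_\eta(z)^2.
$$
By the arithmetic–geometric mean inequality, the left side is at least $s|\det\Theta(z)|^{2/s}=s|z|^{2N/s}$. Letting $\varepsilon'\downarrow\varepsilon$ proves (2.12). The last two assertions follow from $\sqrt{1+2/s}\le1+1/s$ and $\sqrt3\le2$. $\quad\Box$

**Corollary 2.1**
For every real continuous $f$, every $\varepsilon>0$ and every $s$,
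$$
N_s(f,\varepsilon)\ge s\left(\tfrac12N_1(f,K_1\varepsilon)-1\right).
$$
The factor $K_1$ does not depend on $s$.

*Proof*
Theorem 2.2 gives $N_s(f,\varepsilon)\ge s\nu_1(\varepsilon)$. Theorem 2.1 with one column gives $N_1(f,K_1\varepsilon)\le2\nu_1(\varepsilon)+2$. $\quad\Box$

## 3. FRACTIONAL POWERS AND THE LOGARITHM

Let $1/6\le\rho<1$, $\ell=1-\rho$ and $\mathcal I=[\rho^3,\rho]$. Assume that $\|f\|\le\beta$, where $\beta\ge1$, and that there are a positive measure $\mu$ on $[0,\rho]$ and a constant $c_*>0$ with
$$
c_{j+1}=\int t^j\,d\mu(t)\quad(j\ge0),\qquad d\mu(t)\ge c_*\frac{\rho-t}{\ell}\,dt\quad\text{on }\mathcal I.\tag{3.1}
$$
Evaluating $f$ at $1$ shows that $\int d\mu/(1-t)\le\beta$. For $0<\varepsilon\le1/e$ put
$$
L=\log(1/\varepsilon),\qquad\Lambda=2\beta\log(e/\varepsilon)\log(e/\ell)\ge2.
$$
Constants in this section depend only on $c_*$.

The reason for the saving is that $\delta_\varepsilon(\rho)$ has size $\sqrt\varepsilon$, whereas at a pole it has size $\varepsilon$ (Example 4.2).

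**Lemma 3.1**
Under (3.1), $\delta_\varepsilon(\rho)\le\Lambda^C\sqrt\varepsilon$. Moreover, $\delta_\varepsilon(z)\ge|z|^\nu$ throughout $\mathbb D$ for some
$$
\nu\le\frac{L/2+C\log\Lambda}{\log(1/\rho)}.
$$

*Proof*
Let $\theta$ be the pair of Lemma 2.2 and write $\delta=|\theta|$.

*Step 1: an integral bound.* For $\phi\in H^2$ with real coefficients, (3.1) gives $\langle\Gamma\phi,\phi\rangle=\int\phi^2d\mu$. By (2.5), $\|\Gamma(\theta_1\phi)\|\le\varepsilon\|\theta_2\phi\|$, and likewise with the indices exchanged. Hence
$$
\int\delta^2\phi^2\,d\mu\le2\varepsilon\|\theta_1\phi\|\,\|\theta_2\phi\|\le\varepsilon\|\phi\|^2.
$$
Take $\phi=(1-\rho z)^{-1/2}$. Then $\|\phi\|^2\le C\log(e/\ell)$, and $1-\rho t\le2(1-t)$ on $[0,\rho]$. With the Cauchy–Schwarz inequality we obtain
$$
\int\frac{\delta^2\,d\mu}{1-t}\le C\varepsilon\log(e/\ell),\qquad\int\frac{\delta\,d\mu}{1-t}\le\Lambda^C\sqrt\varepsilon.\tag{3.2}
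$$

*Step 2: a pointwise upper bound.* The length of $\mathcal I$ lies between $\ell/6$ and $2\ell$, and $|\theta|\le1$ within distance $\ell$ of $\mathcal I$. Map $\mathcal I$ increasingly and affinely onto $[-1,1]$. In the new variable $x$, the components of $\theta$ are bounded by one inside the Bernstein ellipse with parameter $2$. Their Chebyshev sums of degree $k=\lceil7\log(e/\varepsilon)\rceil$ approximate them within $\varepsilon$ inside the ellipse with parameter $3/2$.

By (3.1) and (3.2), these polynomials have norm at most $C\sqrt{\varepsilon\log(e/\ell)}$ in $L^2((1-x)\,dx)$. The orthonormal Jacobi polynomial of degree $j$ for this weight is bounded by $C(j+1)^{3/2}$ [15, §7.32]. So a polynomial of degree $k$ has maximum norm at most $Ck^2$ times its weighted norm. Within distance $k^{-2}$ of $[-1,1]$ it grows by at most a constant factor. Putting $h=\ell/(24k^2)$, we conclude that
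$$
|\theta|\le\Lambda^C\sqrt\varepsilon\quad\text{within distance }2h\text{ of }\mathcal I.\tag{3.3}
$$
This proves the first assertion. Note that $\ell/h\le\Lambda^C$ and $h\le\rho^2-\rho^3$.

*Step 3: an identity.* By (2.5) and (3.1), for $|z|>\rho$,
$$
\varepsilon\theta_2(1/z)=\int\frac{\theta_1(t)\,d\mu(t)}{z-t},\qquad
\varepsilon\theta_1(1/z)=\varepsilon\theta_1(0)-\int\frac{\theta_2(t)\,d\mu(t)}{z-t}.\tag{3.4}
$$
The equality $|\theta|^2=1$ on the circle continues analytically to
$$
\theta_1(z)\theta_1(1/z)+\theta_2(z)\theta_2(1/z)=1,\qquad\rho<|z|<1/\rho.\tag{3.5}
$$
Substituting (3.4) gives
$$
\varepsilon\left(1-\theta_1(0)\theta_1(z)\right)=\int\frac{\theta_2(z)\theta_1(t)-\theta_1(z)\theta_2(t)}{z-t}\,d\mu(t).\tag{3.6}
$$
Both sides are analytic in $\mathbb D$, so (3.6) holds throughout $\mathbb D$.

*Step 4: a pointwise lower bound.* Let $\rho^2\le|z|<1$. If $|z-t|\ge h$, then
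$$1-t\le2\ell+|z-t|\le\Lambda^C|z-t|.$$
By (3.2), these points $t$ contribute at most $\Lambda^C\sqrt\varepsilon\,\delta(z)$ to (3.6).

If $|z-t|<h$, then $t\in\mathcal I$. By (3.3) and Cauchy's estimate, the integrand is at most
$$\delta(z)\max_{[z,t]}|\theta'|\le\delta(z)\Lambda^C\sqrt\varepsilon/h.$$
Since $\mu(\mathcal I)\le3\ell\beta$, these points also contribute at most $\Lambda^C\sqrt\varepsilon\,\delta(z)$.

Thus $\varepsilon(1-\delta(z))\le\Lambda^C\sqrt\varepsilon\,\delta(z)$, and so
$$
\delta(z)\ge\Lambda^{-C}\sqrt\varepsilon\qquad(\rho^2\le|z|<1).\tag{3.7}
$$

*Step 5: conclusion.* Let $\rho_1=\rho+h$. On $|z|=\rho_1$ we have $|z-t|\ge h$ for all $t\in[0,\rho]$, so (3.2) and (3.4) give $|\theta(1/z)|\le\Lambda^C/\sqrt\varepsilon$. Define $\nu$ by $\rho_1^\nu=\Lambda^{-C_0}\sqrt\varepsilon$, where $C_0\ge1$ exceeds the exponents in this bound and in (3.7). There are three cases.

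- If $\rho_1\le|z|<1$, the three-circles theorem for the subharmonic function $\log|\theta|$ gives $|\theta(1/z)|\le|z|^{-\nu}$. Then (3.5) gives $\delta(z)\ge|z|^\nu$.
- If $\rho^2\le|z|\le\rho_1$, then (3.7) gives $\delta(z)\ge\rho_1^\nu\ge|z|^\nu$.
- If $|z|\le\rho^2$, then $|z|^\nu\le\rho_1^{2\nu}\le\varepsilon/(2\beta)\le\delta(z)$ by Remark 2.1.

Finally, $\log(1/\rho_1)\ge(1-1/(4k^2))\log(1/\rho)$ and $k\ge L$. This gives the stated bound on $\nu$. $\quad\Box$

**Theorem 3.1**
Assume (3.1), with $1/6\le\rho<1$ and $0<\varepsilon\le1/e$. For every $s\ge1$,
$$
\frac s2\cdot\frac{L-C\log\Lambda}{\log(1/\rho)}\le N_s(f,\varepsilon)\le\frac{s+1}2\cdot\frac{L+C\log(s\Lambda)}{\log(1/\rho)}.\tag{3.8}
$$
The upper bound is achieved by the SC method. On the other hand,
$$
N_1(f,\varepsilon)\ge\frac{L-C\log\Lambda}{\log(1/\rho)}.\tag{3.9}
$$
The right side of (3.9) is also a worst-case lower bound on the depth $k$ of any method whose output columns lie in the range of $[B,XB,\dots,X^kB]$.

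*Proof*
The lower bound in (3.8) follows from (2.12) with $z=\rho$ and $\eta=\varepsilon$, together with Lemma 3.1.

For the upper bound, apply Theorem 2.1 with tolerance $\varepsilon_1=\varepsilon(s\Lambda)^{-C_1}$. The Chebyshev sum of degree $d$ has error at most $2\beta\rho^d$, so we may take $d=\lceil\ell^{-1}\log(2s\beta/\varepsilon_1)\rceil$. Then $K_s\le C(1+C_1)^3(s\Lambda)^4$. For a sufficiently large constant $C_1$ this gives $K_s\varepsilon_1\le\varepsilon$. Lemma 3.1, applied at $\varepsilon_1$, yields
$$
\nu_s(\varepsilon_1)\le\frac{L/2+C\log(s\Lambda)}{\log(1/\rho)}.
$$
The $s+1$ additional products are absorbed in the constant, because $\log(1/\rho)\le\log6$.

For $s=1$, Lemma 2.4 forces $\Theta=z^N$. Take $b=\sqrt{1-\rho^2}/(1-\rho z)$, for which $b^2\ge1/(16\ell)$ on $\mathcal I$. The interval $[\rho^{1+1/L},\rho]\subset\mathcal I$ has length at least $\ell/(6L)$. Hence
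$$
\varepsilon\ge\langle\Gamma(z^Nb),b\rangle=\int t^Nb(t)^2\,d\mu(t)\ge cL^{-2}\rho^{N(1+1/L)},
$$
which implies (3.9).

On the instance of Lemma 2.4, the block Krylov space of depth $k$ is mapped into $(H^2)^s$ by $\Theta=z^kI$. The same calculation therefore applies with $k$ in place of $N$. $\quad\Box$

**Corollary 3.1**
Let $A$ range over the real symmetric matrices with spectrum in $[1,\kappa]$, where $\kappa\ge2$, and put $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Theorem 3.1 applies to the computation of

- $A^\gamma B$ for $-1<\gamma<0$, with $\beta=1$;
- $(\log A)B$, with $\beta=\max\{1,\log\kappa\}$;
- $A^\gamma B$ for $0<\gamma<1$, with $\beta=\kappa^\gamma$.

The constant $C$ depends only on $\gamma$, and is absolute for the logarithm.

*Proof*
Use the variable $\lambda=\frac{\kappa+1}2-\frac{\kappa-1}2x$. Up to sign and an additive constant, each function has the standard representation
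$$
\int_0^\infty\left(\frac1{\lambda+y}-\frac1{1+y}\right)\omega(y)\,dy.
$$
Here $\omega(y)=\pi^{-1}\sin(\pi|\gamma|)\,y^\gamma$ for the powers, and $\omega=1$ for the logarithm. Substitute
$$
y=\frac{(\rho-t)(1-\rho t)}{t\ell^2},\qquad0<t<\rho.
$$
The Poisson kernel expansion gives $|dy|/(\lambda+y)=\sum_{j\in\mathbb Z}t^{|j|-1}\zeta^j\,dt$. So the moment condition in (3.1) holds with $d\mu=\omega(y(t))\,dt$.

On $\mathcal I$ we have $(\rho-t)/\ell\le y\le288$ and $(\rho-t)/\ell\le2$. These inequalities give the density condition, with $c_*$ depending only on $\gamma$. Also $\rho>1/6$, because $\kappa\ge2$. $\quad\Box$

## 4. EXAMPLES

**Example 4.1** (inverse square root)
For $A^{-1/2}B$, the upper bound in (3.8) reads
$$
N_s\le\frac{s+1}4\sqrt\kappa\left(\log\frac1\varepsilon+O\!\left(\log\left(s\log(e\kappa)\log\frac e\varepsilon\right)\right)\right).
$$
Block Lanczos has worst-case leading term $\frac s2\sqrt\kappa\log(1/\varepsilon)$ for large $\kappa$. For fixed $\kappa$ and $\varepsilon\to0$, the SC method applies $A^{-1/2}$ to one complex vector at $3/2$ times the cost of a real vector. Twelve real columns cost $13/2$ times as much as one.

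If $A=W^{-1}T$ with $W$ and $T$ symmetric positive definite, each product is one solve with $W$. The error bounds then hold in the $W$-norm.

**Example 4.2** (linear systems)
The other extreme occurs at a pole. For $A^{-1}$ with $\kappa\ge2$, the matrix $\Gamma$ has rank one. Its eigenvector is $k_\rho$, with eigenvalue $(\kappa-1)/(4\kappa)\ge1/8$. Thus $\delta_\varepsilon(\rho)\le8\varepsilon$, and (2.12) gives
$$
N_s\ge s\,\frac{\log(1/(16\varepsilon))}{\log(1/\rho)}.
$$
So $A^{-1}$ and $A^{-1/2}$ have the same asymptotic cost on one vector, but on many vectors the second costs half as much as the first.

For (1.2), let $X=\tilde S/\xi$ and let $\rho$ be as in Section 1. With $\hat q=0$, the real part of the solution is $f(X)\hat p$, where $f(x)=1/(1+\xi^2x^2)$. The range of $\Gamma$ is spanned by $k_{\pm i\rho}$, so $\delta_\varepsilon(i\rho)=O(\varepsilon)$. Consequently, in terms of products with $\tilde S$, treating many such systems together cannot improve the PGSOR convergence factor per system.

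**Example 4.3** (a check by hand)
The saving is visible in low degree. Make the five products
$$
v_1=Xb_1,\quad v_2=X(v_1+b_2),\quad v_3=X(v_2+3b_2),\quad v_4=X(v_3+6b_2),\quad v_5=Xv_4.
$$
Direct expansion gives
$$
e^Xb_1=b_1+v_1+\tfrac12v_2+\tfrac16v_3-\tfrac16v_4+\tfrac1{18}v_5+O(\|X\|^4),
$$
$$
e^Xb_2=b_2+\tfrac16v_4+O(\|X\|^4).
$$
Evaluating the two cubic Taylor polynomials separately takes six products.

## 5. CONCLUDING REMARKS

We have extended the mechanism of PGSOR to real continuous functions of a symmetric matrix with any number of right-hand sides. Up to the stated changes of tolerance, the worst-case cost lies between $s\nu_s$ and $(s+1)(\nu_s+1)$, and the largest possible saving is a factor of two. Fractional powers and the logarithm attain this factor in the limit of high accuracy and many columns. For them, block Krylov methods are therefore not optimal in the number of products.

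The bounds count products only. We have not optimized the constants, analysed the cost of computing $u_k$ and $y_k$, or tested the method numerically, so we make no claim about running times at moderate tolerances. Two questions remain open: the exact asymptotic ratio $N_s/N_1$ within $[s/2,(s+1)/2]$ for fixed $s\ge2$ and the functions of Section 3, and the corresponding theory for complex-valued $f$ in real arithmetic.

## REFERENCES

1. D. Hezari, V. Edalatpour, D. K. Salkuyeh. Preconditioned GSOR iterative method for a class of complex symmetric system of linear equations. arXiv:1410.2375.
2. D. K. Salkuyeh, D. Hezari, V. Edalatpour. Generalized SOR iterative method for a class of complex symmetric linear system of equations. arXiv:1403.5902.
3. G. H. Golub, R. S. Varga. Chebyshev semi-iterative methods, successive overrelaxation iterative methods, and second order Richardson iterative methods, I and II. *Numer. Math.* 3 (1961), 147–168.
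4. J. C. Osborn. Initial guesses for multi-shift solvers. arXiv:0810.1081.
5. S. Blanes, F. Casas, A. Murua. An efficient algorithm based on splitting for the time integration of the Schrödinger equation. arXiv:1502.06401.
6. T. Chen. The Lanczos algorithm for matrix functions: a handbook for scientists. arXiv:2410.11090.
7. N. Amsel, T. Chen, A. Greenbaum, C. Musco, C. Musco. Nearly optimal approximation of matrix functions by the Lanczos method. arXiv:2303.03358.
8. A. S. Nemirovsky, D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.
9. S. Chewi, J. de Dios Pont, J. Li, C. Lu, S. Narayanan. Query lower bounds for log-concave sampling. *J. ACM* 71 (2024).
10. M. Dereziński, E. N. Epperly, R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.
11. V. P. Potapov. The multiplicative structure of $J$-contractive matrix functions. *Amer. Math. Soc. Transl.* (2) 15 (1960), 131–243.
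12. T. Kailath, A. H. Sayed. Displacement structure: theory and applications. *SIAM Rev.* 37 (1995), 297–386.
13. J. B. Garnett. *Bounded Analytic Functions.* Academic Press, 1981.
14. J. Briançon, H. Skoda. Sur la clôture intégrale d'un idéal de germes de fonctions holomorphes en un point de $\mathbb C^n$. *C. R. Acad. Sci. Paris Sér. A* 278 (1974), 949–951.
15. G. Szegő. *Orthogonal Polynomials*, 4th ed. American Mathematical Society, 1975.
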